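\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{obs}[teo]{Remark}
\newtheorem{notz}{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\calD}{\mathscr D}
\newcommand{\calH}{\mathcal H}
\newcommand{\calE}{\mathcal E}
\newcommand{\calO}{\mathcal O}
\newcommand{\calU}{\mathcal U}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bb}{\mathbf b}
\newcommand{\bk}{\boldsymbol\kappa}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

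\title{A maximum principle for stochastic Volterra equations\\ with a controlled time-change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Harvesting affects the size of a population and also the intensity of its fluctuations. With this in mind, we study Volterra dynamics driven by a time-changed L\'evy noise whose rates depend on the state and on the control. The L\'evy measure is arbitrary, so different controls may give mutually singular laws to the noise. We prove a necessary maximum principle in the weak formulation. We assume that the data are smooth and bounded, that the rates are bounded away from zero, and that time and state act on the small jumps, to leading order, through one common rate. The maximum condition is global for controls acting on the drift, the reward and the rates, and local for those acting on the noise coefficient. The adjoint equation is a linear BSDE with one extra scalar component. The price of the time-change is a singular integral involving the \emph{non-anticipating} derivative of the payoff, and optimality forces this integral to converge absolutely.
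\end{abstract}

\section{Introduction}

Consider a harvested population with memory in its growth,
\begin{equation}\label{fish}
X(t)=X_0+\int_0^t\big(r(t,s)-Ku(s)\big)h(X(s))\,ds+L\Big(\int_0^t\lambda(u(s),X(s))\,ds\Big),\qquad t\in[0,T].
\end{equation}
Here $u$ is the effort, $h$ is a saturating response to the stock, and $L$ is a centered L\'evy process. Di Nunno and Giordano \cite{DG} proposed time-changed noises to describe clustering in such models, and studied maximum principles for them. Their rate $\lambda$ is a given process on which the manager has no influence. Demographic fluctuations, however, depend on the stock, and there is evidence that fishing increases variability \cite{Hsieh}. A manager therefore needs to know what it costs to speed up the clock. The purpose of this work is to determine that price and the maximum principle in which it appears.

We treat the general dynamics in $\R^n$
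\begin{equation}\label{X}
X(t)=X_0+\int_0^t b(t,s,u(s),X(s))\,ds+\int_0^t\!\!\int_{\R^d}\kappa(t,s,z,w(s),X(s-))\,\mu(ds\,dz).
\end{equation}
The control $u=(a,w)$ has a component $a$ in a compact metric space and a component $w$ in a compact convex set. The martingale random field $\mu$ has a continuous part, placed at $z=0$, and a compensated jump part. Its conditional variance measure is
\[
\lambda(t,z,u(t),X(t-))\,(\delta_0+\nu)(dz)\,dt,
\]
where $\nu$ is any L\'evy measure. We wish to maximize
\begin{equation}\label{J}
J(u)=\E[\xi],\qquad \xi:=\int_0^TF(t,u(t),X(t))\,dt+G(X(T)).
\end{equation}

In the maximum principles for time-changed noises known to us, such as \cite{DS,DH,NN,DG,CYC}, the clock is exogenous. The law of the noise is also fixed in the global principles for Volterra equations \cite{WY,Ham} and for jump diffusions \cite{TL,STW,MMT}. The most recent of these, \cite{MMT}, treats controlled jump sizes for a finite L\'evy measure. Controlled intensities are classically handled by a change of measure, see \cite{BV,Bre}. This tool is lost when $\nu$ is infinite: the clock can then be read from the small jumps, and different rates give singular laws. For a self-similar noise, or when the measures $\lambda\nu$ can be smoothly transported to one another as in \cite{Kol}, the clock can be moved into $\kappa$. No such transport is available in general, for instance when $\nu$ is purely atomic. Finally, one can couple two rates by adding or deleting jumps, but a change of order $\eps$ in the rate then moves the state by order $\sqrt\eps$ in $L^2$. To the best of our knowledge, there is no maximum principle for a state-dependent rate and a general L\'evy measure, even without memory.

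Theorem \ref{main} provides one. Without memory and without a continuous part, the new term in the Hamiltonian reads
\begin{equation}\label{newterm}
\int\lambda(t,z,u,x)\,\big\{\calD_{t,z}\xi-p(t-)\cdot\hat\kappa(t,z)\big\}\,\nu(dz).
\end{equation}
Here $\calD$ is the non-anticipating (NA) derivative of \cite{DN,DE}, $p$ is the adjoint process, and $\xi$, $\hat\kappa$ are taken along the optimal control. For finite $\nu$, this is the expression suggested by a change of measure. For a noise of infinite variation, the two terms in braces need not be integrable, and for a non-optimal control neither need their difference (Remark \ref{diverge}). We prove that \eqref{newterm} converges absolutely at every optimal control. We also show that $p$ is determined by a well-posed linear BSDE which contains no singular integral, once a scalar adjoint to physical time is added.

The result has the following restrictions. The data are smooth and bounded, so singular kernels are excluded, and the rates are bounded away from zero. The control may act separately on the rate of each jump size, but time and state act on the small jumps through a common factor, up to an error $O(|z|)$. These hypotheses allow the two rates $\lambda^B,\lambda^H$ of \cite{DG} to be unrelated smooth functions of $(t,u,x)$. They do not cover an arbitrary exogenous rate process. Optimality is meant in the weak formulation, and the conditions obtained are necessary ones.

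Our approach is to divide a perturbation of the rates into three parts. The part caused by the state is absorbed, to leading order, by reparametrizing physical time. This adapts the time-change variation of Dubovitskii and Milyutin \cite{DM} and the classical construction of Markov processes by a random clock \cite[Chapter 6]{EK}. The part caused by the control is produced by a change of measure on the large jumps, and by adding or deleting small jumps. The last operation does not depend on the perturbed state. For this reason its cost is of order $\eps$, with a constant that vanishes with the size of the jumps involved.

Section 2 sets out the framework. Section 3 introduces the adjoint equation and states the maximum principle, which is proved in Section 4. In Section 5 we return to \eqref{fish}.

\section{The controlled noise and the NA-derivative}

Let $\R^d_0:=\R^d\setminus\{0\}$. Put $\ell(z):=1\wedge|z|$ on $\R^d_0$ and $\ell(0):=1$. We fix a measure $\nu$ on $\R^d_0$ with $\int\ell^2d\nu<\infty$, and write
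\[
\bar\nu:=\delta_0+\nu,\qquad \|\varphi\|^2:=\int_{\R^d}|\varphi|^2d\bar\nu,\qquad \nu_2(\delta):=\int_{0<|z|\le\delta}\ell^2d\nu .
\]
The control set is $\calU=A\times W$, where $A$ is a compact metric space and $W$ is a compact convex subset of a Euclidean space. Either factor may be a single point.

Consider a Borel function of some of the variables $t,s\ge0$, $z\in\R^d$, $u=(a,w)$, $x\in\R^n$. We call it \emph{regular} if its partial derivatives of orders $0,\dots,6$ in $(t,s,w,x)$ are bounded, uniformly in all variables, and continuous in $(t,s,u,x)$. Throughout the paper we assume:
\begin{itemize}
\item[H1.] The functions $b(t,s,u,x)$, $\kappa(t,s,z,w,x)/\ell(z)$, $F(s,u,x)$ and $G(x)$ are regular. The coefficient $\kappa$ takes values in $\R^{n\times d}$ for $z=0$ and in $\R^n$ for $z\neq0$.
\item[H2.] The rate has the form
\[
\log\lambda(s,z,u,x)=\gamma(s,u,x)+\beta(z,u)+\psi(s,z,u,x),
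\]
where $\gamma$, $\beta$ and $\psi/\ell$ are regular.
\end{itemize}
In particular $\lambda$ is bounded above and away from zero. Condition H2 imposes no structure at $z=0$, nor on the jumps outside any given neighbourhood of the origin. Two rates $\lambda^B(s,u,x)$ and $\lambda^H(s,u,x)$, for the continuous part and the jump part, correspond to $\gamma=\log\lambda^H$, $\beta=0$ and $\psi=\one_{\{z=0\}}\log(\lambda^B/\lambda^H)$.

\begin{defin}\label{adm}
An \emph{admissible control} consists of a filtered probability space $(\Omega,\F,(\F_t),P)$ with the usual conditions, a predictable $\calU$-valued process $u$, and
\begin{itemize}
\item a continuous martingale $B$ in $\R^d$ with $d\langle B^i,B^j\rangle_t=\delta_{ij}\lambda(t,0,u(t),X(t))dt$;
\item an integer-valued random measure $H$ on $(0,T]\times\R^d_0$ with compensator $\lambda(t,z,u(t),X(t-))\nu(dz)dt$;
\item an adapted c\`adl\`ag process $X$ which solves \eqref{X}.
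\end{itemize}
Here $\int\varphi(z)\mu(dt\,dz):=\varphi(0)dB_t+\int_{\R^d_0}\varphi(z)\widetilde H(dt\,dz)$, and a tilde denotes compensation. An admissible control is \emph{optimal} if it maximizes \eqref{J} among all admissible controls.
\end{defin}

Let $\zeta$ be a square integrable $\F_T$-measurable variable with values in a separable Hilbert space. Its \emph{NA-derivative} $\calD\zeta$ is the predictable integrand in the Kunita--Watanabe decomposition
\begin{equation}\label{KW}
\E[\zeta|\F_t]=\E[\zeta|\F_0]+\int_0^t\!\!\int_{\R^d}\calD_{s,z}\zeta\,\mu(ds\,dz)+N^\zeta_t ,
\end{equation}
where the martingale $N^\zeta$ is orthogonal to all integrals with respect to $\mu$. Its expression as a limit of simple integrands is given in \cite{DN,DE}. Since $\calD$ is defined on all of $L^2$, we need no regularity of the optimal control.

We now write \eqref{X} as an autonomous equation. For this we combine the transformation rule of \cite{Pro} with a lift of the memory to a Sobolev space, in the spirit of \cite{VZ,PT}. Put
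\[
L_0:=2e^{2\sup|\gamma|}\,\frac{\sup\lambda}{\inf\lambda},\qquad \bar T:=L_0^2T,\qquad E:=H^3((0,\bar T);\R^n),\qquad \mathbb S:=\R\times\R^n\times E .
\]
For $y=(s,x,m)\in\mathbb S$ with $0\le s\le\bar T$, set $\rho(y):=1+|m|_E$ and
\begin{align*}
\bb(y,u)&:=\big(1,\ b(s,s,u,x)+m(s),\ \partial_1b(\cdot,s,u,x)\big),\\
\bk(y,z,w)&:=\big(0,\ \kappa(s,s,z,w,x),\ \partial_1\kappa(\cdot,s,z,w,x)\big),
\end{align*}
where $\partial_1$ acts on the first time variable. We regard $F,G,\lambda,\gamma,\psi$ as functions of $y$, and $\nabla$ denotes the gradient in $y$. With $\kappa_z:=\kappa(s,s,z,w,x)$, we also define
\begin{align*}
f(y,u)&:=F(y,u)+\ip{\nabla G(y)}{\bb(y,u)}+\tfrac12\lambda(y,0,u)\operatorname{tr}\big(\kappa_0\kappa_0^\top\partial^2_xG(x)\big)\\
&\quad+\int_{\R^d_0}\big(G(x+\kappa_z)-G(x)-\partial_xG(x)\cdot\kappa_z\big)\lambda(y,z,u)\,\nu(dz).
\end{align*}

\begin{lema}\label{lift}
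\begin{enumerate}
\item A process $X$ solves \eqref{X} if and only if it is the second component of a solution $S_t=(t,X(t),m_t)$ of
\begin{equation}\label{S}
dS_t=\bb(S_t,u(t))dt+\int_{\R^d}\bk(S_{t-},z,w(t))\mu(dt\,dz),\qquad S_0=(0,X_0,0).
\end{equation}
\item The maps $\bb,f,\bk$ are $C^2$ in $(y,w)$. Together with their first two derivatives, $\bb$ and $f$ are bounded by $C\rho(y)$, and $\bk$ is bounded by $C\ell(z)$. Moreover,
\begin{equation}\label{lip}
|\bb(y',u)-\bb(y,u)|+|f(y',u)-f(y,u)|\le C\rho(y)|y'-y| .
\end{equation}
\item For each $c>0$ and each stopping time $\sigma\le T$,
\begin{equation}\label{expmom}
\E\Big[\exp\Big(c\sup_{\sigma\le t\le T}|m_t-m_\sigma|_E\Big)\Big|\F_\sigma\Big]\le C_c .
\end{equation}
\end{enumerate}
\end{lema}

\begin{proof}
Write $b(t,s,\cdot)=b(s,s,\cdot)+\int_s^t\partial_1b(r,s,\cdot)dr$, and likewise for $\kappa$. By the stochastic Fubini theorem, the two integral remainders contribute $\int_0^tm_r(r)dr$ to \eqref{X}, where $m$ is given by the third line of \eqref{S}. This proves 1.

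The only unbounded term in $\bb$ and $f$ is $m(s)$. Since $E$ embeds in $C^{2,1/2}$, the map $(s,m)\mapsto m(s)$ is $C^2$, with derivatives bounded by $C\rho(y)$, and
\[
|m'(s')-m(s)|\le C|m'-m|_E+C|m|_E|s'-s| .
\]
The integrand in $f$ and its first two derivatives are $O(\ell^2)$. This proves 2.

The process $m$ has bounded drift, bounded rates and noise coefficient $O(\ell)$. By It\^o's formula, for each $c'>0$ the process $\exp\{c'(1+|m_t-m_\sigma|_E^2)^{1/2}-C_{c'}(t-\sigma)\}$ is a supermartingale on $[\sigma,T]$ if $C_{c'}$ is large enough. The maximal inequality with $c'>c$ gives 3.
\end{proof}

\section{A necessary maximum principle with controlled time-change}

\begin{notz}
Let $\hat u=(\hat a,\hat w)$ be an admissible control, with lifted state $\hat S$ and payoff $\xi$. A hat on a coefficient, or on one of its derivatives, means evaluation at $(\hat S_{t-},\hat u(t))$. All integrands are taken at left limits, and we often omit $t$ and $z$. We put $\hat\Lambda_t(dz):=\hat\lambda_t(z)\bar\nu(dz)$ and $I_t:=\int_0^t\rho(\hat S_s)ds$.
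\end{notz}

Let $\bp$ be an $\mathbb S$-valued process. Let $\bq$ be a predictable field with values in $\mathbb S$ for $z\ne0$ and in $\mathbb S^d$ for $z=0$. The \emph{price of the time-change} is the field
\begin{equation}\label{R}
R_t(z):=\calD_{t,z}\xi-\ip{\bp_{t-}}{\hat\bk_t(z)}\quad(z\neq0),\qquad R_t(0):=\tfrac12\ip{\bq_t(0)}{\hat\bk_t(0)} .
\end{equation}
At this stage we only know that $R_t$ is square integrable in $z$. The adjoint equation is
\begin{equation}\label{BSDE}
\begin{aligned}
d\bp_t&=-\mathbf f_t\,dt+\int_{\R^d}\bq_t(z)\mu(dt\,dz)+dN_t,\\
\bp_T&=\big(-\calE_T,\ \partial_xG(\hat X(T)),\ 0\big),\qquad \calE_T:=\max_{u\in\calU}f(\hat S_T,u),
\end{aligned}
\end{equation}
where $N$ is a square integrable martingale orthogonal to $\mu$ with $N_0=0$, and
\begin{equation}\label{driver}
\mathbf f_t:=\nabla\hat F+(\nabla\hat\bb)^*\bp-\big(\hat F+\ip{\bp}{\hat\bb}\big)\nabla\hat\gamma+\int_{\R^d}\big\{(\nabla\hat\bk)^*\bq+R\,\nabla\hat\psi\big\}\,d\hat\Lambda_t .
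\end{equation}
The integral converges because $\nabla\bk$ and $\nabla\psi$ are $O(\ell)$.

\begin{lema}\label{adj}
For every admissible $\hat u$, equation \eqref{BSDE} has a unique solution such that
$\E\int_0^Te^{cI_t}(\rho(\hat S_t)|\bp_t|^2+\|\bq_t\|^2)dt<\infty$ for all $c$. With $k_t:=1+|\bp_{t-}|+\|\bq_t\|+\|\calD_{t,\cdot}\xi\|$, we have for every stopping time $\sigma\le T$
\begin{equation}\label{apriori}
|\bp_\sigma|^2+\E\Big[\int_\sigma^Tk_t^2dt\,\Big|\F_\sigma\Big]\le Ce^{C\rho(\hat S_\sigma)} .
\end{equation}
\end{lema}

\begin{proof}
We use the weighted norms of \cite{EH}. Write $\rho_t=\rho(\hat S_t)$. For a prescribed driver $\mathbf f$, the equation is solved by \eqref{KW}. It\^o's formula for $e^{cI}|\bp|^2$, together with $2|\bp||\mathbf f|\le\frac c2\rho|\bp|^2+\frac2c|\mathbf f|^2/\rho$, gives
\begin{multline}\label{energy}
e^{cI_\sigma}|\bp_\sigma|^2+\E\Big[\int_\sigma^Te^{cI}\Big(\frac c2\rho|\bp|^2+(\inf\lambda)\|\bq\|^2\Big)dt\Big|\F_\sigma\Big]\\
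\le\E\Big[e^{cI_T}|\bp_T|^2+\frac2c\int_\sigma^Te^{cI}\frac{|\mathbf f|^2}{\rho}dt\Big|\F_\sigma\Big].
\end{multline}
The driver \eqref{driver} is affine in $(\bp,\bq)$. Its linear part is bounded by $C(\rho|\bp|+\|\bq\|)$, and its constant part by $C(1+\|\calD\xi\|)$. Also $|\bp_T|\le C\rho_T$.

Since $\xi$ is bounded, $\E[\int_\sigma^T\|\calD\xi\|^2dt|\F_\sigma]\le C$ for all $\sigma$. By Fubini's theorem, the conditional second moment of this integral is then at most $2C^2$. Hence \eqref{expmom} and the Cauchy--Schwarz inequality give
\[
\E\Big[e^{c(I_T-I_\sigma)}\Big(|\bp_T|^2+\int_\sigma^T(1+\|\calD\xi\|^2)dt\Big)\Big|\F_\sigma\Big]\le C_ce^{C_c\rho_\sigma}.
\]
For every large $c$, inequality \eqref{energy} applied to differences shows that the Picard map is a contraction in the weighted norm. The weighted spaces are nested, so the fixed point does not depend on $c$. Applying \eqref{energy} to it and absorbing the linear part of the driver yields \eqref{apriori}.
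\end{proof}

\begin{teo}\label{main}\emph{\textbf{(Necessary maximum principle).}}
Assume H1 and H2, and let $\nu$ be any L\'evy measure. Let $\hat u=(\hat a,\hat w)$ be optimal in the sense of Definition \ref{adm}, and let $(\bp,\bq,N)$ solve \eqref{BSDE}. Then the following hold $dt\times dP$-a.e.
\begin{enumerate}
\item The price \eqref{R} satisfies $\int_{\R^d}|R_t(z)|\,\bar\nu(dz)<\infty$. Hence the Hamiltonian
\begin{equation}\label{H}
\begin{aligned}
\calH_t(y,u)&:=F(y,u)+\ip{\bp_{t-}}{\bb(y,u)}+\int_{\R^d}\lambda(y,z,u)R_t(z)\,\bar\nu(dz)\\
&\quad+\int_{\R^d}\ip{\bq_t(z)}{\bk(y,z,w)-\hat\bk_t(z)}\,\hat\Lambda_t(dz)
\end{aligned}
\end{equation}
is well defined.
\item The adjoint equation has Hamiltonian form: $\mathbf f_t=\nabla\calH_t(\hat S_t,\hat u(t))$.
\item The global maximum condition holds:
\begin{equation}\label{max}
\max_{a\in A}\calH_t\big(\hat S_t,(a,\hat w(t))\big)=\calH_t(\hat S_t,\hat u(t))=0 .
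\end{equation}
\item For all $w\in W$, we have $\partial_w\calH_t(\hat S_t,\hat u(t))\cdot(w-\hat w(t))\le0$.
\end{enumerate}
\end{teo}

\begin{obs}\label{components}\emph{(The adjoint in the original variables)}
Write $\bp=(-\calE,p,\pi)$, and let $q$ be the second component of $\bq$. The variable $m$ enters the coefficients only through $m(s)$. Thus the third line of \eqref{BSDE} gives $\ip{\pi_t}{\varphi}_E=\E[\int_t^Tp(r)\cdot\varphi(r)dr|\F_t]$ for $\varphi\in E$. At $y=(t,x,\hat m_t)$ we obtain, a.e.,
\begin{align*}
\ip{\bp}{\bb}&=-\calE_t+p(t)\cdot\big(b(t,t,u,x)+\hat m_t(t)\big)+\int_t^T\E[p(r)|\F_t]\cdot\partial_1b(r,t,u,x)\,dr,\\
\ip{\bq}{\bk}&=q(t,z)\cdot\kappa(t,t,z,w,x)+\int_t^T\calD_{t,z}p(r)\cdot\partial_1\kappa(r,t,z,w,x)\,dr .
\end{align*}
So the unknowns are the usual adjoint $p$ and one scalar process $\calE$, the price of physical time. The equality $\calH_t=0$ expresses the singular integral $\int R\,d\hat\Lambda_t$ through them. It is the counterpart of the conservation of the Hamiltonian in deterministic control. If $\lambda$ depends only on $z$, then $R$ drops out of \eqref{driver} and does not affect the maximizers of $\calH_t$.
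\end{obs}

\begin{obs}\label{diverge}\emph{(Optimality is needed in assertion 1)}
Let $n=d=1$, and let $\nu$ be carried by $[-1,1]$ with $\int|z|\,d\nu=\infty$. Take $\lambda=1$, $b=G=0$, $\kappa=z$, $A=[-1,1]$ and $F=a$. Consider the control $a(t)=\cos(X(T/2))\one_{\{t>T/2\}}$. Here $p=0$ and $\pi=0$. For $0<t<T/2$ we have $\E[\xi|\F_t]=\operatorname{Re}(c_te^{iX(t)})$ with a deterministic $c_t\ne0$. Therefore
\[
R_t(z)=\calD_{t,z}\xi=-z\operatorname{Im}(c_te^{iX(t-)})+O(z^2).
\]
The law of $X(t)$ has no atoms, so $\int|R_t|\,d\nu=\infty$ a.s.
\end{obs}

\section{Variations of the time-change}

In this section $\hat u$ is optimal, and we prove Theorem \ref{main}. For an integer $j\geq 2$ put
\[
\sigma_j:=\inf\Big\{t:\rho(\hat S_t)+\int_0^tk_s^2ds\ge j\Big\}\wedge T,\qquad \calO_j:=\{(t,\omega):t\le\sigma_j,\ k_t\le j\}.
\]
The predictable sets $\calO_j$ increase to a set of full measure. Since the jumps of $\hat S$ are bounded, $\rho(\hat S)$ is bounded on $[0,\sigma_j]$.

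We fix $j$ and write $\sigma=\sigma_j$. We also fix a predictable set $\calO\subset\calO_j$, numbers $0<\delta'\le\delta\le1$, and a predictable set $\Sigma$ of \emph{small jumps}, whose sections satisfy
\begin{equation}\label{Sigma}
\{0<|z|\le\delta'\}\subset\Sigma_t\subset\{0<|z|\le\delta\}.
\end{equation}

\begin{notz}
Constants $C$ may depend on $j$ and on the order of a moment. They do not depend on $\delta,\delta',\Sigma,\calO$ or on the variation chosen below. Constants $C'$ may also depend on $\delta'$. The symbol $o(\eps)$ refers to $\eps\downarrow0$ with everything else fixed.
\end{notz}

A variation is a pair $(u',\alpha)$, formed by a control $u'=(a',w')$ and a speed $\alpha>0$. For $0<\eps\le\frac12$ we use three kinds. Outside the set indicated, $(u',\alpha)=(\hat u,1)$.
\begin{itemize}
\item[V1.] On $\calO$, take $u'=\hat u$ and $\alpha=1+\eps\theta$, with $\theta$ predictable and $|\theta|\le1$.
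\item[V2.] On $\calO$, take $u'=(\hat a,\hat w+\eps(w-\hat w))$ and $\alpha=1$, with $w\in W$.
\item[V3.] On $\calO\cap\{r<t\le r+\eps\}$, take $u'=(a,\hat w)$ and $\alpha=\hat\lambda(0)/\lambda(\hat S,0,u')$, with $a\in A$ and $r<T$.
\end{itemize}
Let $\iota:=\eps\one_\calO$ in V1 and V2, and $\iota:=\one_{\calO\cap\{r<t\le r+\eps\}}$ in V3. Define
\[
\phi_t(z):=\frac{\alpha_t\lambda(\hat S_{t-},z,u'(t))}{\hat\lambda_t(z)},\qquad
\chi_t(z):=\begin{cases}\phi_t(z),&z\in\Sigma_t,\\1,&z\in\R^d\setminus\Sigma_t.\end{cases}
\]
In all three cases,
\begin{equation}\label{size}
|\alpha-1|+|\phi-1|\le C\iota,\qquad |w'-\hat w|+|\phi(0)-1|\le C\eps\one_{\{t\le\sigma\}},\qquad \int_0^T\iota_t\,dt\le C\eps .
\end{equation}
The speed in V3 is chosen so that $\phi(0)=1$, which gives the middle bound.

For a perturbed state $y$ we put
\[
v_t(y):=\alpha_t\,e^{\gamma(\hat S_{t-},u')-\gamma(y,u')},\qquad
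g_t(y,z):=\frac{\phi_t(z)}{\chi_t(z)}\,e^{\psi(y,z,u')-\psi(\hat S_{t-},z,u')} .
\]
Then $1/L_0\le v\le L_0$, and $g$ is bounded above and away from zero. Condition H2 gives the factorization
\begin{equation}\label{factor}
v_t(y)\,\lambda(y,z,u'(t))=\chi_t(z)\,g_t(y,z)\,\hat\lambda_t(z),\qquad z\in\R^d,
\end{equation}
and the bound
\begin{equation}\label{g}
|g_t(y,z)-1|\le C\ell(z)\big(1\wedge|y-\hat S_{t-}|\big)+C\iota_t\one_{\{|z|>\delta'\}},\qquad z\neq0 .
\end{equation}
We shall realize $v$ by a change of time and $\chi$ by adding or deleting jumps. The factor $g$ is realized by a change of measure for $z\neq0$ and by scaling for $z=0$.

\subsection*{The perturbed system}

Enumerate the atoms of $H$ by stopping times. On a product extension, attach to each atom an independent uniform label in $(0,1)$, revealed when the atom occurs. Add an independent Brownian motion and an independent Poisson measure $\Pi$ on $(0,\infty)\times\R^d_0\times(0,\infty)$ with intensity $dt\,\nu(dz)\,de$. We keep the notation $(\F_t)$ for the enlarged filtration. Since the added variables are independent of the original space, all the original martingales remain martingales.

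The perturbed system may need more than the interval $[0,T]$ to reach its horizon. Choose an $\F_T$-measurable $u^*$ with $f(\hat S_T,u^*)=\calE_T$. On $(T,L_0T]$ we set $\hat S_t=\hat S_T$, $\hat u=u'=u^*$ and $\alpha=\phi=\chi=1$. We continue $B$ and $H$ there with the constant rates $\hat\lambda(z)=\lambda(\hat S_T,z,u^*)$, using the added Brownian motion and $\Pi$.

Let $H^-$ consist of the atoms of $H$ whose label is less than $(1-\chi)^+$. Let $H^+$ consist of the points $(t,z)$ for which $\Pi$ has an atom $(t,z,e)$ with $e\le(\chi-1)^+\hat\lambda$. Put $H':=H-H^-+H^+$. With respect to $\hat\lambda\,\nu(dz)dt$, the measures $H^-$, $H^+$ and $H'$ have intensities $(1-\chi)^+$, $(\chi-1)^+$ and $\chi$.

Let $S'$ solve, on $[0,L_0T]$ and with $S'_0=\hat S_0$,
\begin{equation}\label{Sprime}
dS'=\Big(v\bb'-\int_{\R^d_0}\bk'\,(g-1)\chi\,d\hat\Lambda_t\Big)dt+\sqrt{g(0)}\,\bk'(0)\,dB+\int_{\R^d_0}\bk'\,\widetilde{H'}(dt\,dz).
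\end{equation}
Primed coefficients are evaluated at $(S'_{t-},u'(t))$, and $v,g$ at $S'_{t-}$. By \eqref{g} and Lemma \ref{lift}, the coefficients are locally Lipschitz with linear growth, so there is a unique strong solution. Its first component $\tau_t=\int_0^tv_sds$ stays in $[0,\bar T]$.

Let $M$ be the stochastic exponential of $\int\!\int_{\R^d_0}(g-1)\,d(\widetilde H+\widetilde{H^+})$. By \eqref{g}, it is a positive martingale with moments of all orders. We put
\[
d\Q:=M_{L_0T}\,dP,\qquad T':=\tau^{-1}(T),\qquad \Phi_t:=\int_0^tF'v\,ds+G(S'_t).
\]

\begin{lema}\label{competitor}
We have $\E_\Q[\Phi_{T'}]\le J(\hat u)$. Moreover, $N$ and $N^\xi$ are $\Q$-local martingales on $[0,T]$, orthogonal to $B$ and to the $\Q$-compensated measures of $H$ and $H^\pm$.
\end{lema}

\begin{proof}
By Girsanov's theorem \cite[Section III.3]{JS}, passing to $\Q$ multiplies the intensities of $H,H^\pm,H'$ by $g$ and leaves $B$ a martingale. By \eqref{factor}, the $\Q$-compensator of $H'$ is $\lambda(S'_{t-},z,u')\nu(dz)d\tau_t$. Likewise, $\int\sqrt{g(0)}\,dB$ has bracket $\lambda(S',0,u')d\tau_t$ times the identity. Under $\Q$ the drift in \eqref{Sprime} is $\bb'd\tau_t$. After the time change $\tau^{-1}$, the process $S'$ thus solves \eqref{S} with a noise as in Definition \ref{adm}. By Lemma \ref{lift} we have an admissible control, and its payoff is $\Phi_{T'}$.

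Let $\bar N$ be $N$ or $N^\xi$, and let $\varphi$ be a predictable square integrable field. Consider the sums of $\varphi(t,z)(\bar N_t-\bar N_{t-})$ over the atoms of $H$, of $H^-$ and of $H^+$. Each has zero $P$-compensator. For $H$, freeze the added variables and use the orthogonality of $\bar N$ to $\mu$. For $H^-$, average over the label of the current atom; this gives the sum over $H$ with $\varphi$ replaced by $(1-\chi)^+\varphi$. For $H^+$, independence shows that there are no common jumps.

The choice $\varphi=g-1$ shows that $\bar N$ is orthogonal to $M$, hence a $\Q$-local martingale. The $\Q$-compensator of each sum is the $P$-compensator of the same sum with $g\varphi$ in place of $\varphi$, so it vanishes too. The covariation with $B$ is unchanged.
\end{proof}

\subsection*{Estimates}

On $[0,T]$ we put
\[
\Delta:=S'-\hat S,\qquad D_t:=\sup_{s\le t}|\Delta_s|,\qquad D:=D_T,\qquad Z:=\sup_{t\le T}\rho(\hat S_t)^2\Big(1+\int_0^Tk_t\,dt\Big).
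\]

\begin{lema}\label{stab}
For every $i\ge2$,
\[
\E_\Q[ZD^i]\le C\eps\,\nu_2(\delta)+C'\eps^2 .
\]
Moreover, $\Q\to P$ in total variation on $\F_T$ as $\eps\downarrow0$.
\end{lema}

\begin{proof}
Let the subscript $\Q$ denote compensation under $\Q$. Then
\begin{equation}\label{Delta}
\begin{aligned}
d\Delta&=\Big(v\bb'-\hat\bb-\int_{\R^d_0}\hat\bk\,(g-1)\,d\hat\Lambda_t\Big)dt+\big(\sqrt{g(0)}\,\bk'(0)-\hat\bk(0)\big)dB\\
&\quad+\int_{\R^d_0}(\bk'-\hat\bk)\,d\widetilde H_\Q+\int_{\R^d_0}\bk'\,d\big(\widetilde H^+_\Q-\widetilde H^-_\Q\big).
\end{aligned}
\end{equation}
By \eqref{lip}, \eqref{size} and \eqref{g}, the drift is bounded by $\rho(\hat S)(C|\Delta|+C'\iota)$. The integrands of $B$ and $\widetilde H_\Q$ are bounded by $C\ell(z)(|\Delta|+\eps\one_{\{t\le\sigma\}})$. The last integrand is bounded by $C\ell(z)$, and the intensities of $H^\pm$ are at most $C\iota_t\one_{\{|z|\le\delta\}}\nu(dz)dt$.

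We use the Burkholder--Davis--Gundy inequality and its counterpart for jumps, see \cite{MR}. The latter states that, for a Hilbert-valued predictable $\varphi$ and a jump measure $\mathsf H$ with compensator $n_t(dz)dt$,
\[
\E\sup_t\Big|\int_0^t\!\!\int\varphi\,d\widetilde{\mathsf H}\Big|^i\le C\,\E\Big[\Big(\iint|\varphi|^2n_t(dz)dt\Big)^{i/2}+\iint|\varphi|^in_t(dz)dt\Big].
\]
Thus the supremum of the last term of \eqref{Delta} has $i$-th moment at most $C\eps\nu_2(\delta)$. Since $\rho(\hat S)\le C$ on $[0,\sigma]$, Gronwall's lemma gives
\begin{equation}\label{before}
\E_\Q[D_\sigma^i]\le C\eps\,\nu_2(\delta)+C'\eps^i .
\end{equation}

After $\sigma$ we have $\iota=0$ and $H^\pm=0$. For a large constant $c$, consider $\bar\Delta_t:=e^{-c(I_t-I_\sigma)}\Delta_t$. Its drift has non-positive scalar product with $\bar\Delta_t$, and its noise coefficient is bounded by $C\ell|\bar\Delta_t|$. It\^o's formula for $|\bar\Delta|^2$, the same maximal inequalities and Gronwall's lemma give
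\[
\E_\Q\Big[\sup_{\sigma\le t\le T}|\bar\Delta_t|^{3i}\,\Big|\F_\sigma\Big]\le C|\Delta_\sigma|^{3i}.
\]
By H\"older's inequality,
\begin{equation}\label{after}
\E_\Q[ZD^i|\F_\sigma]\le CD_\sigma^i\ \E\Big[\frac{M_T}{M_\sigma}\big(Ze^{icI_T}\big)^{3/2}\Big|\F_\sigma\Big]^{2/3}.
\end{equation}
We claim that the last factor is bounded by $C$. After $\sigma$ we have $|g-1|\le C\ell$, so all conditional moments of $M_T/M_\sigma$ are bounded. By \eqref{expmom}, so are all conditional exponential moments of $\sup_{t\le T}\rho(\hat S_t)$. Finally, $\E[\int_0^Tk^2dt|\F_\sigma]\le C$ by \eqref{apriori} and the definition of $\sigma$. H\"older's inequality, with exponent $4/3$ on $(1+\int_0^Tk\,dt)^{3/2}$, proves the claim. Now \eqref{before} and \eqref{after} give the first assertion.

The relative entropy of $\Q$ with respect to $P$ on $\F_T$ is
\[
\E_\Q\int_0^T\!\!\int_{\R^d_0}(g\log g-g+1)(1\vee\chi)\,d\hat\Lambda_t\,dt\le C\,\E_\Q[D^2]+C'\eps,
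\]
by \eqref{g}. Pinsker's inequality gives the second assertion.
\end{proof}

The two systems reach the horizon at the different times $T$ and $T'$. The next lemma accounts for this, and explains the terminal value $\calE_T$.

\begin{lema}\label{horizon}
We have $\E_\Q[\Phi_{T'}]\ge\E_\Q\big[\Phi_T-\calE_T(\tau_T-T)\big]-C\,\E_\Q\big[Z(D^2+D^4)\big]$.
\end{lema}

\begin{proof}
By It\^o's formula, $\E_\Q[\Phi_{T'}-\Phi_T]=\E_\Q\int_T^{T'}f(S'_t,u'(t))\,d\tau_t$, where the integral is oriented. We use three facts. First, $|T'-T|\le L_0|\tau_T-T|\le L_0D$. Second, for a frozen control value $u$, the $\Q$-drift of $f(S'_t,u)$ is bounded by $C\rho(S'_t)^2$. Third, $\E_\Q[\sup_{s\ge t}\rho(S'_s)^2|\F_t]\le C\rho(S'_t)^2$, because the last component of $S'$ has bounded coefficients under $\Q$.

On the $\F_T$-measurable event $\{T'\ge T\}$ the control after $T$ is $u^*$. Integration by parts gives
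\[
\int_T^{T'}f(S'_t,u^*)\,d\tau_t=(T-\tau_T)f(S'_T,u^*)+\int_T^{T'}(T-\tau_t)\,df(S'_t,u^*).
\]
By \eqref{lip}, $f(S'_T,u^*)\ge\calE_T-C\rho(\hat S_T)D$. The conditional expectation of the last integral given $\F_T$ is at least $-C\rho(S'_T)^2D^2$.

To treat $\{T'<T\}$, fix $t<T$ and freeze the value $u'(t)$. Since $\calE_T$ is a maximum,
\begin{align*}
f(S'_t,u'(t))&\le\E_\Q[f(S'_T,u'(t))|\F_t]+C\rho(S'_t)^2(T-t)\\
&\le\E_\Q[\calE_T+C\rho(\hat S_T)D\,|\F_t]+C\rho(S'_t)^2(T-t).
\end{align*}
Multiply by the adapted process $v_t\one_{\{T'<t\}}$ and integrate over $[0,T]$. This gives
\[
\E_\Q\Big[\one_{\{T'<T\}}\int_{T'}^Tf\,d\tau\Big]\le\E_\Q\big[\calE_T(\tau_T-T)^+\big]+C\,\E_\Q\Big[\Big(\rho(\hat S_T)+\sup_{t\le T}\rho(S'_t)^2\Big)D^2\Big].
\]
We combine the two cases and use $\rho(S'_t)\le\rho(\hat S_t)+D$ on $[0,T]$.
\end{proof}

\subsection*{The variational inequality}

Let $\calH^\Sigma_t(u)$ be the right-hand side of \eqref{H} at $y=\hat S_{t-}$, with the integral of $\lambda R$ restricted to $\R^d\setminus\Sigma_t$. This set has finite $\bar\nu$-measure, so $\calH^\Sigma$ is well defined.

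\begin{prop}\label{VI}
For each of the variations V1, V2 and V3,
\[
\limsup_{\eps\downarrow0}\frac1\eps\,\E\int_0^T\big\{\alpha_t\calH^\Sigma_t(u'(t))-\calH^\Sigma_t(\hat u(t))\big\}dt\le C\nu_2(\delta)^{1/2}.
\]
\end{prop}

\begin{proof}
On $[0,T]$ consider
\[
V_t:=\E[\xi|\F_t]+\int_0^t(vF'-\hat F)\,ds+\ip{\bp_t}{\Delta_t}.
\]
Since $M_0=1$, we have $\E_\Q[V_0]=J(\hat u)$. The terminal condition in \eqref{BSDE} and Taylor's formula for $G$ give $V_T\le\Phi_T-\calE_T(\tau_T-T)+CD^2$. Hence Lemmas \ref{competitor}, \ref{stab} and \ref{horizon} yield
\begin{equation}\label{upper}
\E_\Q[V_T-V_0]\le C\eps\,\nu_2(\delta)+o(\eps).
\end{equation}

We compute the $\Q$-drift of $V$. The drift of $\E[\xi|\F_t]$ is $\int_{\R^d_0}\calD\xi\,(g-1)d\hat\Lambda_t$. The drift of $\bp$ is $-\mathbf f+\int_{\R^d_0}\bq\,(g-1)d\hat\Lambda_t$. The atoms common to $H$ and $H'$ have intensity $(1\wedge\chi)g\hat\lambda\nu$, and $N,N^\xi$ contribute nothing by Lemma \ref{competitor}. By \eqref{Delta} and the product rule, the drift of $V$ is $d_t(\Delta_{t-})$, where
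\begin{equation}\label{d}
\begin{aligned}
d_t(\Delta)&:=v\big(F'+\ip{\bp}{\bb'}\big)-\big(\hat F+\ip{\bp}{\hat\bb}\big)+\int_{\R^d_0}R\,(g-1)\,d\hat\Lambda_t\\
&\quad+\ip{\bq(0)}{\sqrt{g(0)}\,\bk'(0)-\hat\bk(0)}\hat\lambda(0)+\int_{\R^d_0}\ip{\bq}{(1\wedge\chi)\bk'-\hat\bk}\,g\,d\hat\Lambda_t\\
&\quad-\Big\langle\mathbf f-\int_{\R^d_0}\bq\,(g-1)\,d\hat\Lambda_t,\ \Delta\Big\rangle .
\end{aligned}
\end{equation}
Here $v$, $g$ and the primed coefficients are evaluated at $y=\hat S_{t-}+\Delta$. The variables $M_T$, $D$, $\sup\rho(\hat S)$ and $\sup|\bp|$ have moments of all orders, and $\int_0^Tk^2dt$ is $P$-integrable. So $\sup|V|$ and $\int_0^T|d_t(\Delta_t)|dt$ are $\Q$-integrable, and localization gives
\begin{equation}\label{dynkin}
\E_\Q[V_T-V_0]=\E_\Q\int_0^Td_t(\Delta_t)\,dt .
\end{equation}
We expand $d_t$ around $\Delta=0$.

\emph{The gradient.} Suppose first that $(u',\alpha)=(\hat u,1)$. Then $\chi=1$, and at $\Delta=0$ we have $v=g=1$, $\nabla v=-\nabla\hat\gamma$ and $\nabla g=\nabla\hat\psi$. The square root in \eqref{d} contributes $R(0)\nabla\hat\psi(0)\hat\lambda(0)$. Comparing with \eqref{driver}, we find $\nabla d_t(0)=0$. In general, $\nabla d_t(0)$ is bounded on $\calO_j$ by $C'$, and is Lipschitz in $(w',\alpha)$ with constant $C'$. Hence $|\nabla d_t(0)|\le C'\iota_t$ for all three variations.

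\emph{The remainder.} The first two derivatives of $g$ and $\bk$ are $O(\ell)$, and $\|R_t\|+\|\bq_t\|\le Ck_t$. So the second derivative of $d_t$ is bounded by $Ck_t(\rho(\hat S_{t-})+|\Delta|)$, with a constant which does not depend on $\delta'$. By Lemma \ref{stab},
\begin{equation}\label{rem}
\E_\Q\int_0^T|d_t(\Delta_t)-d_t(0)|\,dt\le C'\eps\,\E_\Q[D]+C\,\E_\Q[Z(D^2+D^3)]\le C\eps\,\nu_2(\delta)+o(\eps).
\end{equation}

\emph{The value at zero.} At $\Delta=0$ we have $v=\alpha$, while $g=1$ on $\Sigma$ and $g=\phi$ elsewhere. Also $d_t(0)=0$ where $\iota_t=0$. On $\calO_j$, \eqref{size} shows that the term of \eqref{d} at $z=0$ equals
\[
\big\{R(0)(\phi(0)-1)+\alpha\ip{\bq(0)}{\bk'(0)-\hat\bk(0)}\big\}\hat\lambda(0)+O(\eps^2).
\]
In the integral that follows it, replacing $1\wedge\chi$ by $1$ costs at most $C\iota_t\|\bq_t\|\nu_2(\delta)^{1/2}$. Replacing $g$ by $\alpha$ then costs $O(\eps^2)$, because $\bk'-\hat\bk$ vanishes in V1 and V3, and is $O(\eps\ell)$ in V2. Since $(\phi-1)\hat\lambda=\alpha\lambda(\hat S,\cdot,u')-\hat\lambda$, we conclude that
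\begin{equation}\label{zero}
\big|d_t(0)-\alpha_t\calH^\Sigma_t(u')+\calH^\Sigma_t(\hat u)\big|\le C\iota_t\,\nu_2(\delta)^{1/2}+C\eps^2 .
\end{equation}

Relations \eqref{upper} and \eqref{dynkin}--\eqref{zero} prove the proposition with $\E_\Q$ in place of $\E$. The time integral in the statement is bounded by $C'\eps$. By the second part of Lemma \ref{stab}, changing the measure back costs $o(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{VI} to V1 with $\calO=\calO_j$ and $\theta=\operatorname{sign}\calH^\Sigma(\hat u)$. We get
\begin{equation}\label{L1}
\E\int_0^T\one_{\calO_j}|\calH^\Sigma_t(\hat u)|\,dt\le C\nu_2(\delta)^{1/2}
\end{equation}
for every predictable $\Sigma$ satisfying \eqref{Sigma}, with $C$ independent of $\delta'$. Use \eqref{L1} for the three sets
\[
\Sigma^0:=\{0<|z|\le\delta\},\qquad \Sigma^\pm:=\Sigma^0\setminus\{|z|>\delta',\ \pm R>0\}.
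\]
Since
\[
\calH^{\Sigma^+}_t(\hat u)-\calH^{\Sigma^-}_t(\hat u)=\int_{\delta'<|z|\le\delta}|R_t|\,d\hat\Lambda_t,
\]
monotone convergence as $\delta'\downarrow0$ gives
\begin{equation}\label{tail}
\E\int_0^T\one_{\calO_j}\int_{0<|z|\le\delta}|R_t(z)|\,\nu(dz)\,dt\le C\nu_2(\delta)^{1/2}.
\end{equation}
As $j$ is arbitrary, assertion 1 follows.

From now on $\Sigma=\Sigma^0$. By \eqref{tail}, $\calH^\Sigma$ and $\partial_w\calH^\Sigma$ converge to $\calH(\hat S,\cdot)$ and $\partial_w\calH(\hat S,\cdot)$ in $L^1(\calO_j)$ as $\delta\downarrow0$, uniformly in $u$. Then \eqref{L1} shows that $\calH_t(\hat S_t,\hat u(t))=0$, that is,
\[
-\big(\hat F+\ip{\bp}{\hat\bb}\big)=\int_{\R^d}R_t\,d\hat\Lambda_t\qquad dt\times dP\text{-a.e.}
\]
Insert this into \eqref{driver} and use $\nabla\hat\lambda=\hat\lambda(\nabla\hat\gamma+\nabla\hat\psi)$. This is assertion 2.

For V2, Proposition \ref{VI} reads
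\[
\E\int_0^T\one_\calO\,\partial_w\calH^\Sigma_t(\hat u)\cdot(w-\hat w)\,dt\le C\nu_2(\delta)^{1/2}.
\]
For V3, it gives by Lebesgue's differentiation theorem, for a.e.\ $r$,
\[
\E\Big[\one_\calO(r)\Big(\frac{\hat\lambda_r(0)}{\lambda(\hat S_{r-},0,(a,\hat w))}\calH^\Sigma_r(a,\hat w)-\calH^\Sigma_r(\hat u)\Big)\Big]\le C\nu_2(\delta)^{1/2}.
\]
Integrate the second inequality in $r$, and let $\delta\downarrow0$ in both. The integrands are predictable, and $\calO\subset\calO_j$ is an arbitrary predictable set. Thus, for each $w$ and each $a$, we have a.e.
\[
\partial_w\calH_t(\hat S_t,\hat u)\cdot(w-\hat w)\le0,\qquad \calH_t(\hat S_t,(a,\hat w))\le0 .
\]
Countable dense subsets of $W$ and $A$, and continuity, give assertions 3 and 4.
\end{proof}

\section{Optimal harvesting when effort changes the clock}

We come back to \eqref{fish}, with $n=d=1$. The effort takes values in a compact set $A\subset[0,\infty)$, which may be finite, and there is no component $w$. The L\'evy process $L$ has Gaussian coefficient $\varsigma\ge0$ and any L\'evy measure $\nu$ carried by $[-1,1]$. Thus $\kappa=\varsigma$ at $z=0$, and $\kappa=z$ for $0<|z|\le1$. We take
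\[
\lambda(u,x)=(1+cu)\lambda_0(x),\qquad J(u)=\E\int_0^Te^{-\vartheta t}u(t)h(X(t))\,dt,
\]
with $c,\vartheta\ge0$. The functions $r$, $h\ge0$ and $\log\lambda_0$ are regular, so H1 and H2 hold.

Let $\hat u$ be optimal. With the notation of Remark \ref{components}, the net revenue of effort and the value of natural growth are
\begin{align*}
\Theta_t(s,x)&:=\big(e^{-\vartheta s}-Kp(t)\big)h(x),\\
\Gamma_t(s,x)&:=p(t)\big(r(s,s)h(x)+\hat m_t(s)\big)+h(x)\int_t^T\E[p(t')|\F_t]\,\partial_1r(t',s)\,dt',
\end{align*}
where $\hat m_t(s)=\int_0^t\partial_1r(s,s')h(\hat X(s'))ds'$. When the arguments are omitted, these functions and their derivatives are evaluated at $(s,x)=(t,\hat X(t))$. The Hamiltonian \eqref{H} becomes
\[
\calH_t=u\Theta_t+\Gamma_t-\calE_t+(1+cu)\lambda_0(\hat X(t))\,\eta_t,
\]
where
\[
\eta_t:=\tfrac12\varsigma\,q(t,0)+\int_{\R_0}\big(\calD_{t,z}\xi-p(t-)z\big)\nu(dz)
\]
is the price of one unit of operational time. By Theorem \ref{main} this integral converges absolutely, and
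\begin{equation}\label{eta}
(1+c\hat u(t))\,\lambda_0(\hat X(t))\,\eta_t=\calE_t-\Gamma_t-\hat u(t)\Theta_t .
\end{equation}
The adjoint equation \eqref{BSDE} reduces to the two scalar equations
\begin{align*}
p(t)&=\E\Big[\int_t^T\Big\{\hat u\,\partial_x\Theta+\partial_x\Gamma+\frac{\lambda_0'}{\lambda_0}(\hat X)\,\big(\calE-\Gamma-\hat u\,\Theta\big)\Big\}dt'\,\Big|\F_t\Big],\\
\calE_t&=\E\Big[e^{-\vartheta T}h(\hat X(T))\max A-\int_t^T\big\{\hat u\,\partial_s\Theta+\partial_s\Gamma\big\}dt'\,\Big|\F_t\Big].
\end{align*}
The Hamiltonian is affine in $u$, with slope $\Theta+c\lambda_0\eta$. By \eqref{eta}, this slope equals $(\Theta+c(\calE-\Gamma))/(1+c\hat u)$. Hence \eqref{max} shows that every optimal effort satisfies, $dt\times dP$-a.e.,
\[
\hat u(t)=\begin{cases}
\max A,&\text{if }\ \Theta_t+c(\calE_t-\Gamma_t)>0,\\
\min A,&\text{if }\ \Theta_t+c(\calE_t-\Gamma_t)<0.
\end{cases}
\]
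For $c=0$ and constant $\lambda_0$, this is the familiar comparison between the discounted price $e^{-\vartheta t}$ and the shadow value $Kp(t)$. The effect of effort on the clock adds the term $c(\calE-\Gamma)$ to the rule. The effect of the stock on the clock adds the last term in the equation for $p$. The L\'evy measure enters both equations only through the conditional expectations, so the rule has the same form for Brownian, compound Poisson and infinite variation noises.

\end{document}
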